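# A Short Proof of the Mistake Bound for Online Learning using Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections let an online learner work in few dimensions, but the right dimension depends on quantities that are revealed only as the data arrive. Gilad-Bachrach's *Wrapped Bayes Point Machine* (WBPM) searches for this dimension while it predicts, and its mistake bound does not depend on the input dimension.

In this paper we give a short proof of that bound for the same algorithm, with the same leading constant and slightly smaller logarithmic factors. One Gaussian integral replaces both the Johnson–Lindenstrauss lemma and the passage from distances to angles. Apart from the formula for the normal density, the only result we quote is Grünbaum's theorem on centers of gravity.

## 1 Introduction

Data that can be separated with a large margin are likely to remain separable after a random projection to a space of moderate dimension. The dimension required depends on the margin and on the number of examples, and an online learner is told neither. Gilad-Bachrach [1] addressed this by guessing both values, running the *Bayes Point Machine* (BPM) [2,3] on the projected data, and revising one guess whenever a mistake budget is exceeded. His main result [1, theorem 4] is that, with probability $1-\delta$, the resulting algorithm makes at most

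$$
\frac{9600}{c\,\widehat\gamma_t^{\,2}}\,\ln\left(\frac{(t+1)e^{1/100}}{\delta}\right)\ln\left(\frac{4\sqrt2}{\widehat\gamma_t}\right)+2 \tag{1}
$$

mistakes in the first $t$ rounds, for every $t$. Here $\widehat\gamma_t$ is the best margin ratio on the first $t$ examples (see definition 1). Throughout the paper, $c=-\ln(1-1/e)\approx0.459$.

Much of the proof in [1] is devoted to showing that projections preserve angles. It starts from the concentration of projected norms [4,5] and applies it to the four vectors $w$, $x$ and $w\pm x$. It then recovers the inner product by polarization and estimates the error caused by normalizing.

Other authors have studied this step. Balcan et al. [6] used margin preservation in batch learning, and Shi et al. [7] bounded the change in angle using three norm estimates. Durrant and Kabán [8] analyzed the probability that an inner product changes sign. Kabán [9] gave direct tail bounds for inner products, and Tadić et al. [10] obtained two-sided bounds for the cosine by a rotation argument. We know of no later proof of (1) itself.

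Our observation is that WBPM needs much less than these results provide. When its guess for the margin is $\gamma$, its budget is large enough for projected data of margin $\gamma/3$, whereas [1] asks for $\gamma/2$. We can therefore afford to lose more than half of the margin in the projection. That such a large loss is unlikely can be read directly from the Gaussian density. The same estimate shows that, with high probability, the guess never falls below the true margin. What remains is a geometric sum.

The algorithm, the doubling strategy and the division of the failure probability among restarts are due to [1]. The volume argument for BPM comes from [3,1]. We prove what we need from these papers rather than cite it.

## 2 Random Projections

Let $H$ be a real Hilbert space. As in [1], a *random projection* $P:H\to\mathbb R^d$ is a matrix with independent $N(0,1/d)$ entries. In infinite dimension we take $H$ to be the closed span of the data, and each coordinate of $Px$ is an almost surely convergent series. If $x\neq0$ then $Px\ne0$ almost surely. We write $\cos(w,x)=\frac{w\cdot x}{\|w\|\|x\|}$.

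**Theorem 1.** *Let $0<\gamma\le1$ and let $w,x\in H$ be nonzero vectors with $\cos(w,x)\ge\gamma/\sqrt2$. If $P$ is a random projection to dimension $d$, then*

$$
\Pr\left[\cos(Pw,Px)\le\frac\gamma3\right]\le e^{-d\gamma^2/80}.
$$

The proof is in Appendix A. On the event in question, the joint density of $Pw$ and $Px$ is at most a small multiple of a spherical Gaussian density, and that multiple bounds the probability. Such a comparison is a standard change of measure, and the use of this joint density to study correlations goes back to Fisher [11]. The estimate is not meant to improve on the known tail bounds. Its merit is its short proof.

## 3 Online Bayes Point Machine

BPM (algorithm 1) keeps the set of classifiers in the unit ball that agree with all past examples, and predicts with the center of gravity of this *version space*.

---

**Algorithm 1** Online Bayes Point Machine [2,3]

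1. Let $V$ be the closed unit ball of $\mathbb R^d$.
2. In each round:
   - (a) Receive $x$ and predict $\operatorname{sign}(z\cdot x)$, where $z$ is the center of gravity of $V$.
   - (b) Receive $y\in\{\pm1\}$ and replace $V$ by $V\cap\{v: y\,v\cdot x\ge0\}$.

---

The prediction may be arbitrary when $z\cdot x=0$ or when $V$ has volume zero.

**Definition 1.** *The **margin ratio** of $w\neq0$ on examples $(x_1,y_1),\dots,(x_t,y_t)$, with $x_\tau\ne0$ and $y_\tau\in\{\pm1\}$, is $\min_{\tau\le t}\cos(w,y_\tau x_\tau)$. Its supremum over $w$ is denoted by $\widehat\gamma_t$.*

The sequence $\widehat\gamma_t$ is non-increasing and at most $1$. When $\widehat\gamma_t>0$ the supremum is attained, since $w$ may be restricted to the unit sphere of the span of $x_1,\dots,x_t$.

The constant $c$ comes from the following classical theorem.

**Theorem 2** (Grünbaum [12]). *Let $V\subset\mathbb R^d$ be a compact convex set with nonempty interior. Every closed half-space that contains the center of gravity of $V$ contains at least a fraction $1/e$ of the volume of $V$.*

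It gives a mistake bound for exactly the margin that theorem 1 supplies.

**Theorem 3.** *Let $0<\gamma\le1$. If some vector has margin ratio at least $\gamma/3$ on a finite sequence of examples in $\mathbb R^d$, then BPM makes at most $\frac dc\ln\frac4\gamma$ mistakes on that sequence.*

The proof, in Appendix A, is the volume argument of [3,1] with a larger inscribed ball.

## 4 Wrapping the Bayes Point Machine with Random Projections

WBPM (algorithm 2) runs in *phases*. In phase $i$ it holds a guess $\gamma_i$ for the margin ratio and a guess $T_i$ for the number of rounds. All parameters are those of [1]. We have only named the intermediate quantities $A_i$ and $D_i$ and made the rounding of the dimension explicit. Either direction of rounding is allowed.

---

**Algorithm 2** Wrapped Bayes Point Machine [1]

The input is $\delta\in(0,1)$.

1. Set $\gamma_1=T_1=1$.
2. For $i=1,2,\dots$
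   - (a) Set $A_i=3i(i+1)T_i/\delta$ and $D_i=800\,\gamma_i^{-2}\ln A_i$.
   - (b) Round $D_i$ to an integer $d_i$ and set $e_i=\frac{d_i}{c}\ln\frac4{\gamma_i}$.
   - (c) Draw a fresh random projection $P_i$ to dimension $d_i$.
   - (d) Run a new copy of BPM on the incoming examples $(P_ix,y)$ until it has made more than $e_i$ mistakes.
   - (e) If the phase lasted more than $T_i$ rounds, make a *horizon update*: $T_{i+1}=3e^{1/600}(i+1)(i+2)T_i^2/\delta$ and $\gamma_{i+1}=\gamma_i$.
   - (f) Otherwise make a *margin update*: $T_{i+1}=T_i$ and $\gamma_{i+1}=\gamma_i/\sqrt2$.

---

We always have $\gamma_i\le1$ and $A_i\ge6$, so $D_i\ge800$. Since $|d_i-D_i|\le1$ and $(\ln4)/c>2$, it follows that

$$
d_i\ge\frac{D_i}2,\qquad e_i\ge D_i,\qquad e_i+1\le\frac{3D_i}{2c}\ln\frac4{\gamma_i}. \tag{2}
$$

The bound in the next theorem is smaller than (1), so it implies the main theorem of [1].

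**Theorem 4.** *Fix a sequence of examples $\{(x_\tau,y_\tau)\}_{\tau=1}^\infty$. With probability at least $1-\delta$ over the projections, simultaneously for all $t$ with $\widehat\gamma_t>0$, the number of mistakes of WBPM in the first $t$ rounds is at most*

$$
\frac{9600}{c\,\widehat\gamma_t^{\,2}}\,\ln\left(\frac{t+1}{\delta}\right)\ln\left(\frac4{\widehat\gamma_t}\right).
$$

We use two lemmas, both proved in Appendix A. The first controls the margin guess. The second is deterministic.

**Lemma 1.** *With probability at least $1-\delta$, we have $\gamma_i\ge\widehat\gamma_t$ for all $i$ and $t$ such that round $t$ belongs to phase $i$.*

**Lemma 2.** *Consecutive phases satisfy $D_{i+1}\ge2D_i$. If round $t$ belongs to phase $i$, then $A_i\le\left(\frac{t+1}\delta\right)^4$.*

*Proof (of theorem 4).* Let round $t$ belong to phase $i$. Each phase $j\le i$ contains at most $e_j+1$ mistakes and has $\gamma_j\ge\gamma_i$. By (2) and lemma 2, the number of mistakes up to round $t$ is at most

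$$
\sum_{j=1}^i\frac{3D_j}{2c}\ln\frac4{\gamma_i}
\;\le\;\frac{3D_i}{c}\ln\frac4{\gamma_i}
\;=\;\frac{2400\ln A_i}{c\,\gamma_i^2}\ln\frac4{\gamma_i}
\;\le\;\frac{9600}{c\,\gamma_i^2}\ln\left(\frac{t+1}\delta\right)\ln\frac4{\gamma_i}.
$$

The last expression is decreasing in $\gamma_i\in(0,1]$. On the event of lemma 1 we may therefore replace $\gamma_i$ by $\widehat\gamma_t$, for all $t$ at once. □

## 5 Discussion

The proof rests on the inequality $1/\sqrt2>2/3$. The density comparison bounds the probability that a cosine $a$ drops to $\rho\le a/2$ by $e^{-da(a-2\rho)/2}$. At the values $a=\gamma$ and $\rho=\gamma/2$ used in [1], this bound is trivial. Theorem 3 allows $\rho=\gamma/3$, and then the bound is useful even for $a=\gamma/\sqrt2$, which is the algorithm's next margin guess.

Several parts of the original argument are no longer needed:

- the norm concentration theorem, and the polarization and normalization estimates built on it;
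- the second definition of the margin ratio and its equivalence to the first;
- the two inductions over rounds;
- the recursion $e_{i+1}\ge2(e_i+1)$, for which the factor $e^{1/600}$ is used. Any factor between $1$ and $4/3$ works in our proof.

Lemma 1 also settles a point about the constant. The argument in [1] gives only $\gamma_i\ge\widehat\gamma_t/\sqrt2$, and the last step in the proof of its lemma 4 substitutes this into $1/\gamma_i^2$ without the resulting factor of $2$. With $\gamma_i\ge\widehat\gamma_t$ no such factor arises, and the stated constant $9600$ is valid.

Our method has limits. Theorem 1 is one-sided and uses the Gaussian law of the projection, so it does not replace two-sided distortion bounds in their other applications. Also, as in [1], the sequence of examples is arbitrary but may not depend on the projections.

## A Supplementary Material

*Proof (of theorem 1).* We may assume $\|w\|=\|x\|=1$. Put $a=w\cdot x$ and $\rho=\gamma/3$. If $a=1$ then $w=x$ and the probability is zero, so let $a<1$.

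The $d$ coordinate pairs of $(u,v)=\sqrt d\,(Pw,Px)$ are independent, and each consists of two standard normal variables with correlation $a$. Hence $(u,v)$ has density

$$
\frac1{(2\pi)^d(1-a^2)^{d/2}}\exp\left(-\frac{\|u\|^2+\|v\|^2-2a\,u\cdot v}{2(1-a^2)}\right).
$$

Where $\cos(u,v)\le\rho$, we have $2u\cdot v\le2\rho\|u\|\|v\|\le\rho(\|u\|^2+\|v\|^2)$. There the exponential factor is at most $e^{-(\|u\|^2+\|v\|^2)/(2\sigma^2)}$, with $\sigma^2=\frac{1-a^2}{1-a\rho}$. The integral of this function over all of $\mathbb R^{2d}$ is $(2\pi\sigma^2)^d$. Therefore

$$
\Pr\left[\cos(u,v)\le\rho\right]\le\frac{\sigma^{2d}}{(1-a^2)^{d/2}}=\left(\frac{1-a^2}{(1-a\rho)^2}\right)^{d/2}.
$$

In the last fraction the denominator is at most $1$, and it exceeds the numerator by at least

$$
a(a-2\rho)\ge\frac{\gamma}{\sqrt2}\left(\frac\gamma{\sqrt2}-\frac{2\gamma}3\right)\ge\frac{\gamma^2}{40}.
$$

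So the fraction is at most $1-\gamma^2/40\le e^{-\gamma^2/40}$. □

*Proof (of theorem 3).* Let $u$ be a unit vector with margin ratio at least $\gamma/3$, and let $B$ be the ball of radius $\gamma/4$ around $\frac34u$. For every $v\in B$ and every example $(x,y)$,

$$
\|v\|\le1\qquad\text{and}\qquad y\,v\cdot x\ge\frac34\cdot\frac\gamma3\|x\|-\frac\gamma4\|x\|=0.
$$

Thus the version space always contains $B$.

When BPM errs on $(x,y)$, the center of gravity lies in the half-space $\{v:y\,v\cdot x\le0\}$. The update discards this half-space except for its boundary, so by theorem 2 it multiplies the volume by at most $1-1/e=e^{-c}$. Other rounds do not increase the volume. After $k$ mistakes, comparison with $B$ gives $(\gamma/4)^d\le e^{-ck}$, that is, $k\le\frac dc\ln\frac4\gamma$. □

*Proof (of lemma 1).* Suppose that phase $j$ is reached, and condition on the earlier projections. This fixes $\gamma_j$, $T_j$, $d_j$ and the first round $s$ of the phase. Consider the set of rounds

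$$
S_j=\left\{\tau:\ s\le\tau\le s+T_j-1,\quad\widehat\gamma_\tau\ge\gamma_j/\sqrt2\right\}.
$$

We show that the phase is unlikely to end at a round of $S_j$, and for this we may assume that $S_j$ is nonempty. Since $\widehat\gamma_\tau$ is non-increasing, $S_j=\{s,\dots,r\}$ for some $r$. Let $w$ attain $\widehat\gamma_r$. Neither $S_j$ nor $w$ depends on $P_j$.

Apply theorem 1 to $w$ and each of the at most $T_j$ vectors $y_\tau x_\tau$ with $\tau\in S_j$. By (2), $d_j\gamma_j^2/80\ge\ln A_j$. Hence $P_jw$ has margin ratio at least $\gamma_j/3$ on the projected examples of $S_j$, except with probability at most

$$
T_j\,e^{-d_j\gamma_j^2/80}\le\frac{T_j}{A_j}\le\frac\delta{j(j+1)}.
$$

When it has this margin ratio, theorem 3 shows that BPM makes at most $e_j$ mistakes on these examples, so the phase does not end in $S_j$. The bound $\delta/(j(j+1))$ does not depend on the conditioning, and it sums to $\delta$ over $j\ge1$. Thus, with probability at least $1-\delta$, no phase $j$ ends in its set $S_j$.

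Assume this event, and let round $t$ belong to phase $i$. If no margin update has occurred, then $\gamma_i=1\ge\widehat\gamma_t$. Otherwise let $j<i$ be the last phase that ended with one. It ended at a round $\tau<t$ after at most $T_j$ rounds, and $\tau\notin S_j$. Therefore $\widehat\gamma_t\le\widehat\gamma_\tau<\gamma_j/\sqrt2=\gamma_i$. □

*Proof (of lemma 2).* A horizon update keeps the margin guess and gives $A_{i+1}\ge A_i^2$. A margin update doubles $\gamma_i^{-2}$ and gives $A_{i+1}\ge A_i$. In both cases $D_{i+1}\ge2D_i$.

The second claim holds for $i=1$ because $A_1=6/\delta$. For $i\ge2$, phase $i-1$ made more than $e_{i-1}$ mistakes before round $t$. By (2) and the first claim,

$$
t>e_{i-1}\ge D_{i-1}\ge800\cdot2^{i-2}\ge4i(i+1).
$$

Either $T_i=1$, or its value was set by a horizon update at the end of a phase $j<i$. Such a phase lasted more than $T_j$ rounds, so $T_j<t$. Since $3e^{1/600}\le4$, in both cases

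$$
T_i\le\frac{4i(i+1)\,t^2}{\delta}\le\frac{t^3}\delta,
\qquad\text{and so}\qquad
A_i=\frac{3i(i+1)T_i}\delta\le\frac{t^4}{\delta^2}\le\left(\frac{t+1}{\delta}\right)^4.
$$

□
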